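# Depth Efficiency of Hamiltonian Deep Neural Networks with Stable Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Deep Neural Networks (HDNNs) were designed to be deep without losing the gradient, yet their universal approximation theorem only shows that they can imitate one hidden layer. We determine how much depth they can use when gradients neither vanish nor explode. Call a network $\delta$-stable if the Jacobian between any two layers is within $\delta$ of the identity on the whole state space. We prove that a Lipschitz map approximated by a ReLU network of any depth, with at most exponential weights, is also approximated by a $\delta$-stable HDNN that is only polynomially larger, with exponent $O(\log(1/\delta))$. Conversely, every $\delta$-stable network can be flattened, with the reciprocal exponent. Hence, for $n^{-1/\log\log n}\le\delta\le1/2$, $\delta$-stable HDNNs of polynomial size approximate exactly the same Lipschitz maps of $n$ variables as unconstrained networks of polynomial size and depth $n^{O(1/\log(1/\delta))}$.

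## I. INTRODUCTION

Depth makes neural networks efficient: some functions have small deep networks but only exponentially large shallow ones [1], [2]. It also makes training difficult, because back-propagation multiplies the Jacobians of all layers and the product may vanish or explode [3]. A common remedy is to keep this product close to an isometry [4]. It has long been suspected that the remedy gives back part of the benefit, since residual networks appear to have an "effective depth" well below their nominal one [5]–[7]. These studies do not identify the functions that remain within reach.

HDNNs are discretized Hamiltonian systems [8], [9], whose backward sensitivity matrices have norm at least one [9]. Zakwan, d'Angelo and Ferrari-Trecate [10] proved that they have the Universal Approximation Property (UAP). Their network evaluates the neurons of a single hidden layer one after another and adds the results, so it inherits the lower bounds for shallow networks. This leaves open the question behind the architecture: can an HDNN have the efficiency of a deep network and well-behaved gradients at the same time?

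Existing results control one side only. Emulation theorems such as [11], [12] concern size rather than sensitivities. Universal constructions for coupling networks can be ill-conditioned [13], and those for 1-Lipschitz networks [14] bound Jacobians only from above. The closest positive result is due to Bartlett, Evans and Long [15], who factor smooth bi-Lipschitz maps into near-identity layers. Those layers are arbitrary functions, so the network size is not controlled. In the opposite direction, Gonzalez et al. [16] show that recurrences with a negative Lyapunov exponent can be evaluated in few parallel steps. HDNN layers preserve volume and are never of this kind.

### A. Contributions

First, we prove that HDNNs emulate deep ReLU networks on Lipschitz targets with polynomial overhead, while all sensitivity matrices stay within $\delta$ of the identity at every state. Second, we prove that this condition forces a collapse of depth. The collapse also holds, for polylogarithmically small $\delta$, when only singular values are controlled. Third, the two exponents match, which gives an exact characterization of what stable HDNNs of polynomial size can approximate. To our knowledge, no such characterization was known for any architecture with two-sided gradient bounds.

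*Organization:* Section II defines the networks and the problem. Section III states the results, Section IV gives an example, and Section V concludes. Proofs are in the Appendix.

### B. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathrm{Lip}$ for the Lipschitz constant and $\mathbf 1$ for the all-ones vector. Logarithms are in base 2. The letter $C$ denotes absolute constants that may change between occurrences. The set $\mathcal F_{n,r}$ consists of the 1-Lipschitz maps $f:[0,1]^n\to\mathbb R^r$ with $f(0)=0$. Approximation is uniform on $[0,1]^n$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Hamiltonian and feedforward networks

We use the explicit HDNNs of [10], in which $J_j$ is block anti-diagonal and $W_j$ is block diagonal. The state $x_j=(p_j,q_j)\in\mathbb R^{2m}$ evolves, for $j=0,\dots,N-1$, by

$$
\begin{aligned}
p_{j+1}&=p_j-hX_j^\top\big(W_{q,j}^\top\sigma(W_{q,j}q_j+b_{q,j})+\eta_{q,j}\big),\\
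q_{j+1}&=q_j+hX_j\big(W_{p,j}^\top\sigma(W_{p,j}p_{j+1}+b_{p,j})+\eta_{p,j}\big).
\end{aligned}\tag{1}
$$

As in the proof of the UAP in [10], $X_j$ may depend on the layer. As in the experiments there, the input is padded with zeros and the output is linear:

$$p_0=(\xi,0),\qquad q_0=0,\qquad \varphi(\xi)=W_oq_N .$$

In a *feedforward network*, each neuron applies $\sigma$ to an affine function of the inputs and of earlier neurons, and the output is affine in all of these. Its *size* counts inputs, neurons and outputs. Its *depth* is the length of the longest chain of neurons.

An HDNN is thus a feedforward network of size $n+r+2mN$ and depth at most $2N$. By its *weights* we mean the entries of $W_o$ and the coefficients in (1) once the outer products are multiplied out.

### B. Stable gradients

Let $\Phi_{j,k}:x_j\mapsto x_k$ be the flow of (1).

**Definition 1.** An HDNN is *$\delta$-stable* if $\mathrm{Lip}(\Phi_{j,k}-\mathrm{id})\le\delta$ on $\mathbb R^{2m}$ for all $j<k$. It is *$\delta$-isometric* if every $\Phi_{j,k}$ multiplies all distances by factors in $[1-\delta,1+\delta]$.

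The first property implies the second. In a $\delta$-stable network, the back-propagated gradient of any loss at any layer equals the gradient at the last layer up to relative error $\delta$. This remains true however the hidden states are perturbed.

### C. Problem formulation

*Problem 1: Determine which maps $f\in\mathcal F_{n,r}$ can be approximated by $\delta$-stable HDNNs of polynomial size, and how the answer depends on $\delta$.*

## III. MAIN RESULTS

Throughout, $\varepsilon,\delta\in(0,1/2]$.

**Theorem 1 (Stable emulation).** *Let $f\in\mathcal F_{n,r}$ be approximated within $\varepsilon/(4\sqrt n)$ by a ReLU network of size $S$ and depth $L\ge1$, with weights at most $2^S$ in absolute value. Set*

$$M=S/\varepsilon,\qquad P=M\,(L\log M)^{\log(1/\delta)}.$$

*Then $f$ is approximated within $\varepsilon$ by a $\delta$-stable ReLU HDNN whose size and weights are at most $P^C$, and with $\|W_o\|\le C/\delta$.*

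The given network may be exponentially ill-conditioned. The order of the gain $1/\delta$ cannot be improved in general, because $\xi\mapsto q_N$ is $\delta$-Lipschitz. If bounded condition numbers suffice, the output layer can be dropped.

**Corollary 1.** *Under the same hypotheses, there is a ReLU HDNN of size at most $M^C$ in which the first $r$ entries of $q_N$ approximate $f$ within $\varepsilon$, and all $\Phi_{j,k}$ and $\Phi_{j,k}^{-1}$ are $C$-Lipschitz.*

**Remark 1 (Ingredients).** Passing a signal through $L$ stages of gain $\delta$ attenuates it by $\delta^L$. We avoid this in three steps.

1. We split the depth recursively and restore the signal at each level by summing copies that use separate registers. Signals add linearly, while sensitivities to those registers add in quadrature.
2. We store intermediate results in an error-correcting code, so that the cost of a level does not depend on the dimension.
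3. We make the computation switch itself off when its registers do not start near zero. This gives the bound on the whole state space.

Recursive computing and uncomputing comes from Bennett [17] and Ben-Or and Cleve [18]. Computing on encoded data comes from fault tolerance [19].

**Theorem 2 (Depth collapse).** *Consider an HDNN of size $S$ with any activation function, and set $M=S(1+\|W_o\|)/\varepsilon$. Assume that it is $\delta$-stable, or that it is $\delta$-isometric and $\delta\le(\log M)^{-5}$. Then $\varphi$ is approximated within $\varepsilon$ by a feedforward network with the same activation, depth at most*

$$D=C\,M^{C/\log(1/\delta)},$$

*and size at most $SD$.*

The proof uses only Definition 1 and the bounded depth of each layer, so it also applies to other residual networks. It nests the parareal iteration [20], whose multilevel versions have been used for residual networks in [21]. The accuracy is graded as in multilevel Picard methods [22].

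To combine the theorems, call a sequence of networks indexed by $n$ *polynomial* if its size is $n^{O(1)}$ and its weights are at most $2^{n^{O(1)}}$. For HDNNs we also require $\|W_o\|\le n^{O(1)}$.

**Theorem 3 (Characterization).** *Let $f_n\in\mathcal F_{n,n}$ and $n^{-1/\log\log n}\le\delta_n\le1/2$. For the ReLU activation, the following are equivalent, with implied constants depending on $c$.*

*(i) For every $c>0$, a polynomial sequence of $\delta_n$-stable HDNNs approximates $f_n$ within $n^{-c}$.*

*(ii) For every $c>0$, a polynomial sequence of feedforward networks of depth $n^{O(1/\log(1/\delta_n))}$ approximates $f_n$ within $n^{-c}$.*

*If also $\delta_n\le(\log n)^{-6}$, then "stable" can be replaced by "isometric".*

For fixed $\delta$, stable HDNNs therefore match all polynomial networks. For $\delta_n=n^{-1/\log\log n}$, they match exactly those of polylogarithmic depth.

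**Remark 2 (The exponent).** Suppose that the size in Theorem 1 could be reduced to $C_\delta M^{\alpha(\delta)}$ with $\alpha(\delta)=o(\log(1/\delta))$. Theorem 2 would then reduce the depth of all polynomial networks for Lipschitz maps to $O(n^\gamma)$, for any $\gamma>0$. Excluding such a general depth reduction is a circuit lower bound problem that we do not solve. Theorems 1–3 are unconditional.

## IV. EXAMPLE

Let $F(u,v)=\sin(\pi d^3u^\top v)$ on $[-1,1]^{2d}$. Daniely [2] showed that a ReLU network with one hidden layer and weights at most $2^d$ needs $2^{\Omega(d\log d)}$ neurons to approximate $F$ within a small absolute constant. Under that weight bound, the construction of [10] therefore needs exponentially many layers.

However, $F$ is $d^{O(1)}$-Lipschitz, and two hidden layers of polynomial size approximate it to any inverse polynomial accuracy. After an affine change of variables and normalization, Theorem 1 gives a $\delta$-stable HDNN of size $d^{O(1)}$, even for $\delta=d^{-1/\log\log d}$.

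## V. CONCLUSION AND FUTURE WORK

At polynomial size, a tolerance $\delta$ on the sensitivity matrices is equivalent to a depth budget $n^{O(1/\log(1/\delta))}$. A fixed tolerance thus costs only a polynomial factor.

Theorem 1 uses ReLU, polynomial width and layer-dependent $X_j$, and its exponent is not optimized. It concerns representation and does not assert that training finds the network. Natural next questions are the case of a single matrix $X$ shared by all layers, and the range $\delta<n^{-1/\log\log n}$ in Theorem 3.

## APPENDIX

### A. A preliminary lemma

In Appendices A–C, $M$ and $P$ are as in Theorem 1, and $\beta=\delta/20$. Both $1/\beta$ and $\beta^{-\log(L\log M)}$ are $P^{O(1)}$.

Fix a smooth function $\theta$ supported in $(-8,8)$, with $\theta(t)=t$ on $[-2,2]$, $|\theta|\le3$ and $|\theta'|\le1$. Put $\Theta_B(v)=B\theta(v/B)$ entrywise, and $\Theta=\Theta_1$. Fix a smooth nondecreasing $s$ with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$.

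A *gate* is a map

$$v\mapsto v+a\,\rho(w^\top v+b),\qquad \rho\in\{\mathrm{id},\theta,\theta^2,s\},$$

where the vectors $a$ and $w$ have disjoint supports. It *writes* on the support of $a$ and *reads* that of $w$. Replacing $a$ by $-a$ inverts it. We call $\rho$ its profile.

Gates will act on an input $x$, an output $z$ and a scratch vector $y=(y^1,\dots,y^\ell)$ divided into levels. Put

$$[y]_k^2=\sum_{l\ge k}4^{k-l}|y^l|^2,\qquad [y]=[y]_1 .$$

**Definition 2.** A *module* is a list of gates, each writing either on $y$ or on $z$, and none reading $z$. Each initial segment then has the form

$$(x,y,z)\mapsto\big(x,\;y+Y(x,y),\;z+Z(x,y)\big).$$

We require $Y=0$ for the complete list, whose $Z$ we denote by $G(x,y)$. With $y^0=x$ and $Y^0=0$, we also require the differentials of all initial segments to satisfy, everywhere,

$$|dZ|\le|dx|+[dy],\tag{2}$$

$$|dY^k|\le\beta\big(|dy^{k-1}|+|dY^{k-1}|+[dy]_k\big),\qquad k\ge1.\tag{3}$$

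The *cost* $Q$ is the largest of $2$, $2^\ell$, the total dimension, the number of gates, and all $|a|,|w|,|b|$.

Since $\sum_k[y]_k^2\le\frac43|y|^2$, taking the Euclidean norm of (3) over $k$ gives the first of the bounds

$$|dY|\le3\beta|d(x,y)|,\qquad |dZ|\le2|d(x,y)|.\tag{4}$$

So all initial segments and their inverses have Jacobians bounded by $C$. Each gate has second derivative at most $CQ^3$. By the chain rule, all initial segments and their inverses have second derivative at most $CQ^4$. As $|y|\le Q[y]$, we get

$$\|\partial_xG(x,y)-\partial_xG(x,0)\|\le CQ^5[y].\tag{5}$$

*Averaging* means running $\nu$ copies of a list in succession on disjoint scratch vectors $y_{(i)}$, with the output gates divided by $\nu$. It preserves $G(\cdot,0)$. It preserves (3), because only one copy's scratch is displaced at a time. Since $\nu^{-1}\sum_i[y_{(i)}]\le[y]/\sqrt\nu$, it divides the coefficient of $[dy]$ in (2), and that of $[y]$ in (5), by $\sqrt\nu$.

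**Lemma 1 (Composition).** *Let $G_1,\dots,G_t$, with $t\le4$, be modules of cost at most $Q$. Let $\dim x\le Q$, $\Lambda\ge2$ and $|\lambda_j|\le\Lambda$. Define*

$$v_0=x+u_0,\qquad v_j=u_j+\lambda_jG_j(v_{<j},y_j),$$

*where $v_{<j}$ is a sublist of the coordinates of $v_0,\dots,v_{j-1}$. Let $v_t\in\mathbb R^d$ and $1/Q\le B\le\Lambda/\sqrt d$. Suppose that $\|\partial_xv_t\|\le1$ for all $x$ whenever all $|u_j|$ and $[y_j]$ are at most $1/\Lambda$. Then a module of cost at most $(\Lambda/\beta)^CQ$ satisfies*

$$G(x,0)=\Theta_B\big(v_t|_{u=0,\,y=0}\big).$$

*Proof.* Let $\omega=(u_0,\dots,u_{t-1},y_1,\dots,y_t)$, with the Euclidean norm $\langle\omega\rangle^2=\sum_{j<t}|u_j|^2+\sum_j[y_j]^2$. By (2), each $v_j$ is $\Lambda^C$-Lipschitz in $(x,\omega,u_t)$, also when $G_j$ is only partly executed. Fix an integer $\mu\le\Lambda^C$ that bounds $\|\partial_xv_t\|$ everywhere.

*Step 1: detecting nonzero scratch.* Let $D=\dim\omega\le CQ$. Kashin's theorem [23] provides an absolute $c>0$ and a linear isometry $U$ into $\mathbb R^{2D}$ such that

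$$\sum_i|(U\omega)_i|\ge c\sqrt D\,\langle\omega\rangle .$$

Entries of modulus below $c\langle\omega\rangle/(4\sqrt D)$ contribute at most half of the right side. By Cauchy–Schwarz, there are at least $c^2D/4$ other entries. Put

$$\alpha(\omega)=\frac4{c^2D}\sum_{i=1}^{2D}\sum_{\pm}s\Big(\pm\frac{4\Lambda\sqrt D}{c}(U\omega)_i\Big).$$

Then $\alpha(0)=0$, and $\alpha(\omega)\ge1$ if $\langle\omega\rangle\ge1/\Lambda$. Every partial sum of $\alpha$ is $C\Lambda$-Lipschitz.

*Step 2: switching off.* Define

$$H=\frac1\mu\sum_{i=1}^{\mu}\Theta_B\big(v_t+16Bi\,\alpha(\omega)\mathbf 1\big).$$

At zero scratch this is the required map. Moreover, $\partial_xH=\Delta\,\partial_xv_t$, with $\Delta$ diagonal and $\|\Delta\|\le1$.

If $\alpha<1$, the hypothesis gives $\|\partial_xH\|\le1$, since $\partial_xv_t$ does not depend on $u_t$. If $\alpha\ge1$, then in each coordinate at most one of the $\mu$ arguments lies in the support of $\Theta_B$. Hence $\|\Delta\|\le1/\mu$, and again $\|\partial_xH\|\le1$.

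Also, $H$ is $\Lambda^C$-Lipschitz in $(\omega,u_t)$, because $B|\mathbf 1|\le\Lambda$. Both bounds hold for every partial sum over indices $i$ and coordinates.

*Step 3: the gates.* Let $0<\gamma<1$. Level 1 of the new scratch consists of registers with initial contents $\gamma^{j+1}u_j$, for $0\le j\le t$. The scratch of $G_j$ is stored as $\gamma^jy_j$, with its levels shifted by one. In the unscaled variables, do the following for $i=1,\dots,\mu$:

1. Add $16Bi\,\alpha(\omega)\mathbf 1$ to register $t$.
2. Add $x$ to register $0$. For $j=1,\dots,t$, run $G_j$ with output in register $j$, multiplying its output gates by $\lambda_j$.
3. Add $\Theta_B(\text{register }t)/\mu$ to $z$.
4. Undo the gates of items 2 and 1 in reverse order.

This restores the scratch and adds $H$ to $z$.

At any moment, the displacement of register $j$ is $\gamma^{j+1}$ times a $\Lambda^C$-Lipschitz function of $x,u_0,\dots,u_{j-1},y_1,\dots,y_j$. All of these are stored at scale at least $\gamma^j$. Thus (3) holds for $k=1$ if $\gamma=\beta/\Lambda^{C}$ with $C$ large enough.

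On levels $k\ge2$, only the scratch of the running module $G_j$ is displaced. Its input is stored on level 1 at scales at least $\gamma^j$, so $\gamma^j|dv_{<j}|\le|dy^1|+|dY^1|$. Multiplying (3) for $G_j$ by $\gamma^j$ therefore gives (3) for $k\ge2$.

*Step 4: averaging.* Step 2 gives $|dZ|\le|dx|+(\Lambda/\beta)^C[dy]$ for all initial segments. Averaging $\lceil(\Lambda/\beta)^{2C}\rceil$ copies yields (2). Each copy has at most $C\mu Q$ gates and dimension at most $CQ$. There is one new level, and all coefficients are at most $(\Lambda/\beta)^CQ$. This proves the cost bound. ∎

### B. Emulation of circuits

Call a map $g$ *feasible* if $\sup|g|\le P^{O(1)}$ and some module of cost $P^{O(1)}$ has $G(\cdot,0)=g/K$, with $1\le K\le P^{O(1)}$. Exponents in the conclusions below depend only on those in the hypotheses.

**Lemma 2.** *(a) A sum of $P^{O(1)}$ terms $a\rho(w^\top x+b)$, with bounded profiles and coefficients at most $P^{O(1)}$, is feasible.*

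*(b) A tuple of $P^{O(1)}$ feasible maps is feasible, and so is a composition of two.*

*(c) If $g$ is feasible and $\frac12$-Lipschitz, then a module of cost $P^{O(1)}$ satisfies $G(\cdot,0)=g$ and $\|\partial_xG(x,y)-Dg(x)\|\le[y]$.*

*Proof.* For (a), use no scratch and take $K$ large.

For a tuple, run the modules in succession on disjoint scratch, scaling the outputs down to a common large $K$. For $g_2\circ g_1$, apply Lemma 1 with $\lambda_1=K_1$, $\lambda_2=1/K_1$ and $B=1+\sup|g_2|$. Its derivative hypothesis holds by (2), and the result is $(g_2\circ g_1)/(K_1K_2)$.

For (c), apply Lemma 1 with $t=1$, $\lambda_1=K$ and $B=1+\sup|g|$. By (5), its hypothesis holds for a sufficiently large $\Lambda=P^{O(1)}$. Then average until the constant in (5) for the new module is at most one. ∎

On polynomially bounded ranges, $\Theta_B$ supplies linear maps, and $\theta^2$ supplies products through $4uv=(u+v)^2-(u-v)^2$. Hence a bounded number of stages of linear maps, products and feasible maps is feasible on such ranges.

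A Boolean map is *feasible* if it is the restriction of a feasible map. Circuits have fan-in two. We use the standard facts [24] that multiplication and iterated addition on $M^{O(1)}$ bits, and arbitrary functions of $O(\log M)$ bits, have circuits of size $M^{O(1)}$ and depth $O(\log M)$.

**Lemma 3.** *A circuit of size $M^{O(1)}$ and depth $O(\log M)$ computes a feasible map.*

*Proof.* Expand the circuit into formulas and distribute the inputs by binary trees. We get $2^k=O(\log M)$ layers on $d=M^{O(1)}$ wires. Each wire is a constant, a copy or a NAND of wires of the previous layer, and is read at most twice.

Represent $\zeta\in\{0,1\}^d$ by $\zeta/\sqrt d$, and write NAND as $1-\zeta_1\zeta_2$. Each layer is then a sum of terms as in Lemma 2(a). The Jacobians of its partial sums have $O(1)$ nonzero entries, of size $O(1)$, in each row and column. So a module of cost $M^{O(1)}$ computes the layer divided by an absolute constant $K_0\ge2$.

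Suppose that blocks of $2^j$ layers are computed with divisor $K_j$. Lemma 1, with $\lambda_1=\Lambda=K_j$, $\lambda_2=1/K_j$ and $B=1/\sqrt d$, joins two blocks with divisor $K_{j+1}=K_j^2$. Finally $K_k=M^{O(1)}$, and the cost is at most

$$M^{O(1)}\prod_{j<k}(K_j/\beta)^C=M^{O(1)}\beta^{-Ck}=P^{O(1)}.$$

Lemma 2 removes the scaling by $\sqrt d$. ∎

The next lemma passes from bits to real inputs with control of derivatives. Blending shifted grids is a familiar device; see [25].

**Lemma 4.** *Let $g:\mathbb R^d\to\mathbb R^{d'}$ be smooth, with $d,d',|g|,\|Dg\|,\|D^2g\|$ and $1/\eta$ at most $M^{O(1)}$. Suppose that, for every mesh $\tau=2^{-k}\ge M^{-O(1)}$, a feasible Boolean map computes $g$ within $\tau^2$ on $\tau\mathbb Z^d\cap[-4,4]^d$, with $O(\log M)$ bits per coordinate. Then there is a feasible $\tilde g$ such that $\tilde g-g\circ\Theta$ and its derivative have norm at most $\eta$ everywhere.*

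*Proof.* It suffices to approximate $g$ on $[-3,3]^d$ and precompose with $\Theta$. For $j=0,\dots,d$, let $I_j$ be the union over $k\in\mathbb Z$ of the open intervals

$$\tau\Big(k+\frac j{d+1},\;k+\frac{j+1}{d+1}\Big).$$

These sets are disjoint. Let $\pi_j(t)=\tau\lfloor t/\tau-(j+\frac12)/(d+1)\rfloor$. It jumps only at the midpoints of these intervals, and $|\pi_j(t)-t|\le2\tau$.

Near $[-3,3]$, sums of $M^{O(1)}$ rescaled copies of $s$ give a function $\psi_j$ with values in $[0,1]$ that vanishes off $I_j$ and equals one on the closed middle thirds of its intervals. They also give functions equal to the binary digits of $\pi_j$ and $\pi_j+\tau$ off these middle thirds. Put

$$\chi_j(x)=1-s\Big(\sum_i\psi_j(x_i)\Big),\qquad \omega_j=s\Big(\sum_{l\le j}\chi_l\Big)-s\Big(\sum_{l<j}\chi_l\Big).$$

The $d$ coordinates of $x$ miss one of the $d+1$ sets $I_j$, so some $\chi_j(x)$ equals one. Thus $\omega_j\ge0$, $\sum_j\omega_j=1$, and $\omega_j>0$ implies $\chi_j>0$.

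Feed the digit functions to the feasible extension of the Boolean map, and call the resulting values $\hat g$. With $x'=\pi_j(x)$, also read from the digit functions, form

$$A_j(x)=\hat g(x')+\sum_i\frac{\hat g(x'+\tau e_i)-\hat g(x')}{\tau}\,(x_i-x_i').$$

The map $\sum_j\omega_jA_j$ is feasible by Lemma 2. Where $\chi_j>0$, the digits are correct and locally constant. Taylor's formula then gives

$$|A_j-g|\le M'\tau^2,\qquad \|DA_j-Dg\|\le M'\tau,$$

and also $|D\omega_j|\le M'/\tau$, with $M'=M^{O(1)}$ independent of $\tau$. Where $\omega_j=0$, we have $D\omega_j=0$ because $\omega_j\ge0$. Hence $\sum_j\omega_j(A_j-g)$ and its derivative are at most $2(d+1)M'^2\tau$. Choose $\tau$ to make this at most $\eta$. ∎

**Lemma 5.** *A circuit of size $M^{O(1)}$ and depth $O(L\log M)$ computes a feasible map.*

*Proof.* Let $F$ update all gates of the circuit simultaneously, keeping the inputs fixed. It suffices to show that the iterate $F^{2^k}$ is feasible for $k=\log(L\log M)+O(1)$.

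Sipser and Spielman [26] construct binary linear codes of constant rate in which a constant fraction of errors is corrected by circuits of polynomial size and logarithmic depth. Encoding and extraction of the message are linear, so they have such circuits too.

Encode the wire values $\zeta$ as $c(\zeta)\in\{\pm d^{-1/2}\}^d$, with $d=M^{O(1)}$. A point at distance $t$ from $c(\zeta)$ has at most $t^2d$ wrong signs. So, for an absolute $\varrho\in(0,1/4]$, the closed balls of radius $4\varrho$ around the codewords are decoded correctly. In particular, they are disjoint.

With $\chi(t)=1-s((t-1)/3)$, define

$$R_F(x)=\sum_\zeta\chi\Big(\frac{|x-c(\zeta)|^2}{4\varrho^2}\Big)c(F\zeta),\qquad \psi(x)=\sum_\zeta\chi\Big(\frac{|x-c(\zeta)|^2}{\varrho^2}\Big).$$

Put $R=R_{\mathrm{id}}$ and $T(x,v)=\psi(x)R(v)$. Then $R=c(\zeta)$ within distance $2\varrho$ of $c(\zeta)$. The function $\psi$ equals one on codewords and vanishes outside these balls.

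The maps $R_F,R,T$ have first and second derivatives bounded by absolute constants. Their grid values have circuits of depth $O(\log M)$: decode the signs, re-encode, compute the squared distance to the resulting codeword, and use tables.

Fix an absolute $\kappa\le1$ such that $\kappa(\mathrm{Lip}\,g+1)\le1/2$ for these three maps $g$, and put $\eta=\kappa^3\varrho/9$. Lemmas 3, 4 and 2(c) give modules $G_g$ of cost $P^{O(1)}$ with $G_g(\cdot,0)=\kappa\tilde g$ and the derivative estimate of Lemma 2(c).

We construct modules $G^{(j)}$ such that

$$\big|G^{(j)}(c(\zeta),0)-\kappa\,c(F^{2^j}\zeta)\big|\le\kappa\eta\qquad\text{for all }\zeta.\tag{6}$$

Take $G^{(0)}=G_{R_F}$. Given $G^{(j)}$, consider $v_0=x+u_0$ and

$$
\begin{aligned}
v_1&=u_1+\kappa^{-1}G_R(v_0,y_1),& v_2&=u_2+\kappa^{-1}G^{(j)}(v_1,y_2),\\
v_3&=u_3+\kappa^{-1}G^{(j)}(v_2,y_3),& v_4&=u_4+G_T\big((v_0,v_3),y_4\big).
\end{aligned}
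$$

Assume that all $|u_i|$ and $[y_i]$ are at most $\eta$. If $\Theta(v_0)$ is within $2\varrho$ of some $c(\zeta)$, then (2) and (6) give successively

$$|v_1-c(\zeta)|\le\frac{3\eta}\kappa,\qquad |v_2-c(F^{2^j}\zeta)|\le\frac{6\eta}{\kappa^2},\qquad |v_3-c(F^{2^{j+1}}\zeta)|\le\frac{9\eta}{\kappa^3}=\varrho .$$

So $R\circ\Theta$ is constant near $v_3$. Otherwise $\psi(\Theta(v_0))=0$. In both cases, the derivative of $T\circ\Theta$ in its second argument vanishes at $(v_0,v_3)$.

The derivatives of $G_T$ in $v_0$ and $v_3$ are therefore at most $\frac12+\eta$ and $2\eta$. Since $\|\partial_xv_3\|\le\kappa^{-3}$,

$$\|\partial_xv_4\|\le\tfrac12+\eta+2\eta\kappa^{-3}\le1 .$$

Lemma 1, with $B=1/\sqrt d$ and the *absolute constant* $\Lambda=1/\eta$, now defines $G^{(j+1)}$. At $x=c(\zeta)$ and zero scratch, $T(v_0,v_3)=c(F^{2^{j+1}}\zeta)$ exactly. As $\Theta_B$ is 1-Lipschitz and fixes $\kappa$ times any codeword, (6) holds for $j+1$.

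Each doubling multiplies the cost by at most $\beta^{-C}$, so $G^{(k)}$ has cost $P^{O(1)}$. To obtain $F^{2^k}$ exactly, encode by Lemma 3 and apply $G^{(k)}(\cdot,0)/\kappa$. Then apply an approximation of $R$ with accuracy $1/(2\sqrt d)$ from Lemma 4, threshold each coordinate with $s$, and extract the message by Lemma 3. This composition is feasible. ∎

### C. Proof of Theorem 1 and Corollary 1

*Step 1: a module for $f$.* Let $\hat f$ be the given network, $\varepsilon_0=\varepsilon/(4\sqrt n)$, and $\Pi$ the projection onto $[0,1]^n$. For a standard Gaussian vector $\Gamma$, put

$$g(x)=\mathbb E\,\hat f\big(\Pi(x+\varepsilon_0\Gamma)\big).$$

On the cube, $|g-f|\le\varepsilon_0(1+\sqrt n)\le\varepsilon/2$. Smoothing $f\circ\Pi$ gives a 1-Lipschitz map. So does smoothing $(\hat f-f)\circ\Pi$, since it is bounded by $\varepsilon_0$. Hence $\|Dg\|\le2$. Also $|g|$ and $\|D^2g\|$ are at most $M^{O(1)}$.

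A grid in Lemma 4 has at most $2^{M^{O(1)}}$ points. By Hoeffding's inequality and a union bound, an average over $M^{O(1)}$ fixed samples of $\Gamma$ approximates $g$ within $\tau^2/2$ at all of them.

Values and rounding errors in $\hat f$ grow by at most $2^{O(S^2)}$, so arithmetic with $M^{O(1)}$ bits suffices. The grid values of $g$ thus have a circuit of size $M^{O(1)}$ and depth $O(L\log M)$.

Lemmas 5 and 4 give a feasible 3-Lipschitz map $\tilde g$ within $3\varepsilon/4$ of $f$. Lemma 2(c) gives a module for $\tilde g/6$. Multiply its output gates by $\beta$. By (4), the initial segments $\Psi_j$ then satisfy $\mathrm{Lip}(\Psi_j-\mathrm{id})\le5\beta$. The final output from $(\xi,0,0)$ is $\beta\tilde g(\xi)/6$.

*Step 2: ReLU gates.* Replace each nonlinear profile by its piecewise linear interpolant of mesh $\eta$. This is a sum of $O(1/\eta)$ ReLUs with bounded coefficients. Its error is at most $C\eta$ in both supremum norm and Lipschitz constant. The linear profile is exactly $\sigma(t)-\sigma(-t)$.

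Let $\phi_i$ and $\hat\phi_i$ be the old and new gates, and let $\hat\Psi_j$ be the new initial segments. Then $\Psi_j^{-1}\circ\hat\Psi_j$ is the composition of the maps

$$\Psi_{i-1}^{-1}\circ(\phi_i^{-1}\circ\hat\phi_i)\circ\Psi_{i-1},\qquad i\le j .$$

By the derivative bounds following (4), each of these differs from the identity by at most $\eta P^{O(1)}$ in both senses. A suitable $\eta=P^{-O(1)}$ therefore gives

$$\mathrm{Lip}(\hat\Psi_j-\mathrm{id})\le6\beta,\qquad |\hat\Psi_j-\Psi_j|\le\beta\varepsilon/24 .$$

*Step 3: HDNN layers.* The update $q\leftarrow q+a\sigma(w^\top p+b)$ is a layer (1). Indeed, take $W_p=e_1w^\top$, $b_p=be_1$, $hX=aw^\top/|w|^2$, and all other parameters zero. If $w=0$, use $hX=I$ and $\eta_p=a\sigma(b)$ instead. The same holds with $p$ and $q$ exchanged.

Let $p=(x,y)$ and $q=(z,q_*)$, where $q_*$ is one extra coordinate, and pad both to equal dimension. Split each $\hat\phi_j$ into $\nu^2$ equal fractions, and each fraction into commuting single-neuron gates $v\mapsto v+\nu^{-2}a\sigma(w^\top p+b)$.

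Such a gate is a layer if it writes on $z$. If it writes on $y$, it equals the sequence

$$
\begin{aligned}
&q_*\leftarrow q_*+\nu^{-1}\sigma(w^\top p+b),&& p\leftarrow p+\nu^{-1}a\,q_*,\\
&q_*\leftarrow q_*-\nu^{-1}\sigma(w^\top p+b),&& p\leftarrow p-\nu^{-1}a\,q_*,
\end{aligned}
$$

read row by row. This holds for every initial $q_*$, because $w^\top a=0$. It takes six layers, two for each linear update.

After a whole number of fractions, the flow is a convex combination of $\hat\Psi_{j-1}$ and $\hat\Psi_j$, and fixes $q_*$. One fraction has $O(1/\eta)$ layers, each differing from the identity by a map with Lipschitz constant at most $P^{O(1)}/\nu$. For a large $\nu=P^{O(1)}$, we thus have $\mathrm{Lip}(\Phi_{0,k}-\mathrm{id})\le7\beta$ for every $k$.

Since $\Phi_{j,k}-\mathrm{id}=(\Phi_{0,k}-\Phi_{0,j})\circ\Phi_{0,j}^{-1}$, it follows that

$$\mathrm{Lip}(\Phi_{j,k}-\mathrm{id})\le\frac{14\beta}{1-7\beta}\le\delta .$$

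Set $W_oq=6z/\beta$. The total error is at most $\varepsilon$, and the size and weights are $P^{O(1)}$. This proves Theorem 1.

For Corollary 1, take $\delta=1/2$, so that $P\le M^3$. Multiply all updates of $z$ by the constant $6/\beta$. Since $z$ is never read, this conjugates every $\Phi_{j,k}$ by one diagonal matrix with bounded condition number. ∎

### D. Proof of Theorem 2

If $\delta$ exceeds a small absolute constant, the HDNN itself satisfies the conclusion for large $C$. So assume that $\delta$ is small, and put

$$\vartheta=\delta^{1/8},\qquad \mu=\Big\lfloor\frac1{12\vartheta}\Big\rfloor\ge2,\qquad \ell=\lceil\log_\mu N\rceil,\qquad K=\Big\lceil\frac{\log M}{\log(1/\vartheta)}\Big\rceil .$$

Pad with identity layers to $\mu^\ell$ layers. Translate the coordinates at each layer so that the trajectory from $x_0=0$ is zero.

Arrange the intervals of layers in a $\mu$-ary tree, whose root has generation $0$. Write $\Phi_I$ for the flow over an interval $I$. Set

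$$R_g=4^g\sqrt n,\qquad R=R_\ell,\qquad \tau=\vartheta^{K+\ell}\sqrt n .$$

*Step 1: linear models.* For each $I$, we claim that there is a matrix $O_I$ with $\|O_I\|\le1+\delta$ such that $E_I=\Phi_I-O_I$ satisfies

$$|E_I(x)-E_I(x')|\le\vartheta^2\max(|x-x'|,\tau),\qquad |x|,|x'|\le R.\tag{7}$$

In the stable case, take the identity matrix. In the isometric case we use a dyadic argument in the spirit of John [27]. For $t\in\mathbb Z$, let

$$\Delta_t(x,e)=2^{-t}\big(\Phi_I(x+2^te)-\Phi_I(x)\big).$$

Let $A$ and $B$ be the increments of $\Phi_I$ from $x$ to $x+e$ and from $x+e$ to $x+2e$. Then

$$|A-B|^2=2|A|^2+2|B|^2-|A+B|^2\le16\delta|e|^2 .$$

Hence $|\Delta_{t+1}-\Delta_t|\le2\sqrt\delta|e|$ for every $t$.

Let $\Gamma$ be a centered Gaussian vector with covariance $R^2$ times the identity. Put $\bar\Phi=\mathbb E\,\Phi_I(\cdot+\Gamma)$ and $O_I=D\bar\Phi(0)$. Then $\|O_I\|\le1+\delta$ and $\|D^2\bar\Phi\|\le2/R$. For $|x|\le R$, $|e|\le2R$ and $t\ge0$, we obtain

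$$|\Delta_t(x,e)-\mathbb E\Delta_t(\Gamma,e)|\le2^{2-t}R(1+\sqrt{2m}),\qquad |\mathbb E\Delta_{-t}(\Gamma,e)-O_Ie|\le2^{2-t}R .$$

Pass from scale $0$ to scale $t$ at $x$, and then from $t$ to $-t$ at $\Gamma$. This gives

$$|\Delta_0(x,e)-O_Ie|\le6t\sqrt\delta\,|e|+14\sqrt m\,2^{-t}R .$$

Choose the least $t\ge0$ for which the last term is at most $\sqrt\delta\,\tau$. Then $t\le C(\log M+\log(1/\delta))\le C\delta^{-1/5}$. For small $\delta$, we get $(6t+1)\sqrt\delta\le\delta^{1/4}=\vartheta^2$, which proves (7).

*Step 2: nested iteration.* Let $I$ have generation $g$, and let $1\le k\le K+g$. We construct a network $\Phi_I^{[k]}$ such that

$$|\Phi_I^{[k]}(x)-\Phi_I(x)|\le\vartheta^kR_g\qquad\text{for }|x|\le R_g .$$

It will use at most $2^{2(\ell-g)+k}$ rounds of parallel layer evaluations, and will use each layer at most that many times. For $g=\ell$, take the layer itself.

Otherwise, let $I_1,\dots,I_\mu$ be the children of $I$. Let $x_0=x$ and $x_t=\Phi_{I_t}(x_{t-1})$ be the exact states, so that $|x_t|\le2R_g$. Put $x_0^i=x$ for all $i$, and $x_t^0=0$ for $t\ge1$. For $i=1,\dots,k$, define

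$$x_t^i=O_{I_t}\big(x_{t-1}^i-x_{t-1}^{i-1}\big)+\Phi_{I_t}^{[i+1]}\big(x_{t-1}^{i-1}\big).$$

Set $\Phi_I^{[k]}(x)=x_\mu^k$ and $e_i=\max_t|x_t^i-x_t|$.

Suppose that $e_{i-1}\le2\vartheta^{i-1}R_g$, as is true for $i=1$. Then $|x_t^{i-1}|\le R_{g+1}$, so both (7) and the inductive accuracy bound apply. They give

$$|x_t^i-x_t|\le(1+\delta)|x_{t-1}^i-x_{t-1}|+2\vartheta^{i+1}R_g+4\vartheta^{i+1}R_g .$$

Since $(1+\delta)^\mu\le2$, we get $e_i\le12\mu\vartheta^{i+1}R_g\le\vartheta^iR_g$. This proves the accuracy bound.

In sweep $i$, all nonlinear calls depend only on sweep $i-1$, so they run in parallel. The remaining recursion in $t$ is affine and needs no neurons. The number of rounds, and the number of uses of each layer, are therefore at most

$$\sum_{i=1}^k2^{2(\ell-g-1)+i+1}\le2^{2(\ell-g)+k}.$$

Take the root with $k=K$, undo the translation and apply $W_o$. The error is at most $\|W_o\|\vartheta^K\sqrt n\le\varepsilon$. Each round has depth at most two, padding layers need no neurons, and

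$$2\ell+K\le3+\frac{C\log M}{\log(1/\delta)} .$$

The depth and size bounds follow. ∎

### E. Proof of Theorem 3

Put $\lambda=\log(1/\delta_n)$. The hypothesis gives $\lambda\ge1$ and $n^{1/\lambda}\ge\log n$.

Assume (ii), and use it with accuracy $n^{-c-1}$. Add idle neurons so that the weights are at most $2^S$, and apply Theorem 1 with $\varepsilon=n^{-c}$. Since $L\log M=n^{O(1/\lambda)}$, we have $P=n^{O(1)}$. This proves (i), and also its isometric version.

Assume (i), and apply Theorem 2, both with accuracy $n^{-c-1}$. Then $M=n^{O(1)}$, the depth is $n^{O(1/\lambda)}$, and the size is polynomial. The construction in Appendix D has polynomially many operations. Its constants are weights of the HDNN, entries of the matrices $O_I$, and coordinates of the trajectory from zero. Hence the resulting weights are at most $2^{n^{O(1)}}$, which proves (ii).

If $\delta_n\le(\log n)^{-6}$, then $\delta_n\le(\log M)^{-5}$ for large $n$, and the same argument applies to isometric HDNNs. ∎
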